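# LOWER BOUNDS FOR OUTER APPROXIMATION OF PSEUDO-CONVEX MIXED-INTEGER NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Chen and Yao proposed an outer approximation (OA) algorithm with scaled linearizations for mixed-integer programs with pseudo-convex constraints. We show that it can miss the optimum, and we bound the cost of correcting it. Fix the number $p$ of integer variables and let them range in $[-N,N]$. For $p\ge5$ we construct an instance whose only nonlinear constraint is a Euclidean ball. Classical OA solves it in $O(\log N)$ iterations. Every scaling rule that keeps its cuts and is correct for all pseudo-convex constraints needs $\Omega(N^{\lfloor p/5\rfloor/2})$ iterations. We then admit every method that evaluates the constraints only at integer points whose objective value does not exceed the optimum. Consider pure integer problems with a linear objective and a fixed number of constraints, each an increasing transform of a well-conditioned convex function with minimizer in the box. For these problems the optimal number of evaluations is $\Theta(N^{2-2^{1-p}})$.

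**Keywords.** Geometry of numbers; Lower bound; Mixed-integer nonlinear programming; Outer approximation; Pseudo-convexity.

## 1. Introduction

A mixed-integer nonlinear program (MINLP) couples discrete and continuous decisions through nonlinear functions. It has the form

$$(\mathrm P)\quad \min_{x,y}\ f(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0\ (i=1,\dots,m),\quad x\in X,\ y\in Y,$$

where $X\subseteq\mathbb R^n$ is compact and convex and $Y\subseteq\mathbb Z^p$ is finite.

Outer approximation (OA) goes back to Duran and Grossmann [4] and to Fletcher and Leyffer [5]. A linear master problem proposes an integer assignment, a nonlinear subproblem examines it, and the resulting linearizations are added to the master. Convexity ensures that the master remains a relaxation.

For pseudo-convex constraints, a linearization may remove feasible points. Westerlund and coauthors [15, 16] therefore use scaled cuts

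$$g(z)+\alpha\nabla g(z)^T(z'-z)\le0 \tag{1.1}$$

and enlarge $\alpha$ during the run. The method of [14] uses line searches instead. Wei, Chen and Yao [12] brought scaled cuts into OA. They choose $\alpha$ once for each feasible subproblem, take $\alpha=1$ for infeasible ones, and state that an optimum is found without repeating an assignment. Their parameter was later applied to nonsmooth convex problems in [13].

We ask how efficient this approach can be made. Throughout, $p$ is fixed, the objective is linear, and $Y$ consists of the integer points of a convex subset of $[-N,N]^p$. Our hard instances need no continuous variables. We prove the following.

1. The algorithm of [12] can return a non-optimal point (Example 5.1). Strict cuts repair it (Remark 4.1).
2. No choice of the parameters is both correct and fast. For $p\ge5$, every correct algorithm that adds and keeps cuts (1.1) needs $\Omega(N^{\lfloor p/5\rfloor/2})$ iterations for a suitable $Y$ and a single ball constraint (Theorem 4.1). The master problems have no ties. Classical OA solves the same instance in $O(\log N)$ iterations.
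3. Call a method *valid* if it solves all feasible pseudo-convex instances while examining only assignments whose objective value is at most the optimum. Consider pure integer problems with a fixed number of constraints, each an increasing transform of a convex function with bounded condition number and minimizer in the box. The best valid method examines $\Theta(N^{2-2^{1-p}})$ assignments in the worst case (Theorems 4.2 and 4.3).

Thus the exponent grows linearly in $p$ for scaled cuts, while the optimal exponent stays below 2. The optimal method gains by probing assignments that it has already excluded. Without the curvature assumption, every valid method can be forced to examine all of $Y$ (Example 5.2).

The closest lower bound we know is that of Hijazi, Bonami and Ouorou [7], who showed that OA can need $2^p$ iterations on a ball with binary variables. That bound is constant for fixed $p$. If arbitrary integer points may be queried, centerpoint methods need only $O(p2^p\log N)$ queries, and $\Omega(2^p\log N)$ are necessary [1, 2]. Our bounds are exponential in $\log N$. They come from combining pseudo-convexity with the requirement that the master be a relaxation. The methods of [14, 15, 16] are not valid in our sense, and Theorem 4.2 shows that some such departure is necessary for a logarithmic bound.

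Section 2 collects definitions and two ways of perturbing a constraint. Section 3 proves a covering estimate for integer points. Section 4 contains the lower bounds and the optimal algorithm. Examples follow in Section 5, and open questions in Section 6.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\#A$ for cardinality. A differentiable function $g$ is *pseudo-convex* if $\nabla g(u)^T(v-u)\ge0$ implies $g(v)\ge g(u)$. Its sublevel sets are then convex [9].

Let $\kappa\ge1$. We consider differentiable functions $h$ with

$$\tfrac12\|v-u\|^2\le h(v)-h(u)-\nabla h(u)^T(v-u)\le\tfrac\kappa2\|v-u\|^2\quad\forall u,v. \tag{2.1}$$

Then $\nabla h$ is $\kappa$-Lipschitz [10, Theorem 2.1.5]. For $0\le\theta\le1$ and $w=u+\theta(v-u)$, applying (2.1) at $w$ gives

$$\tfrac{\theta(1-\theta)}2\|v-u\|^2\le(1-\theta)h(u)+\theta h(v)-h(w)\le\tfrac{\kappa\theta(1-\theta)}2\|v-u\|^2. \tag{2.2}$$

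We call $g:\mathbb R^p\to\mathbb R$ *$\kappa$-curved* if $g=\varphi\circ h$, where $h$ satisfies (2.1) and has its minimizer in $[-N,N]^p$, and $\varphi$ is $C^1$ with $\varphi'>0$. Such a function is pseudo-convex. Our basic example is the 1-curved function

$$g_\circ(y):=\|y\|^2-\tfrac14 .$$

Given $\varepsilon>0$ and $0<\beta<\beta'$, there is a smooth function $\varphi$ with

$$\varphi'>0,\qquad\varphi(\beta)<0,\qquad\varphi(t)=t\ \text{ for }t\notin(-\varepsilon,\beta'). \tag{2.3}$$

Replacing $g$ by $\varphi\circ g$ preserves both pseudo-convexity and $\kappa$-curvedness. This is our first perturbation. The second is the following.

**Lemma 2.1.** *Suppose that $u_l^T(v-u_l)<0$ for $l=1,\dots,k$. Then there is a pseudo-convex $C^1$ function $\tilde g$ that equals $g_\circ$ near $0,u_1,\dots,u_k$ and satisfies $\tilde g(v)\le0$.*

*Proof.* Let $e:=\exp(\lambda g_\circ)$ with $\lambda>0$. Its tangent at $u$ is $t_u(y)=e(u)(1+2\lambda u^T(y-u))$. Choose $\lambda$ so large that $t_{u_l}(v)<0$ for all $l$. Since also $t_0\equiv e(0)<1$, there is a compact neighbourhood $U$ of $\{0,u_1,\dots,u_k\}$ with $\max_{u\in U}t_u(v)<1$. For large $C$, the function $q(y):=1+C\|y-v\|^2$ therefore majorizes every $t_u$ with $u\in U$.

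Let $\tilde e:=(\max\{e^*,q^*\})^*$ be the convex envelope of $\min\{e,q\}$. A closed proper convex function is essentially smooth exactly when its conjugate is essentially strictly convex [11, Theorem 26.3]. As $e$ and $q$ are differentiable and grow superlinearly, $e^*$ and $q^*$ are finite and strictly convex, and so is their maximum. Hence the finite convex function $\tilde e$ is differentiable, and thus $C^1$.

For $u\in U$ we have $t_u\le\tilde e\le e$. So $\tilde e=e$ on $U$ and $\tilde e\ge t_0>0$. Also $\tilde e(v)\le q(v)=1$. Take $\tilde g:=\lambda^{-1}\ln\tilde e$. □

## 3. Chains of Integer Points

The results of this section are used only in the analysis of Algorithm 1. Let $H:\mathbb R^p\to\mathbb R$ satisfy (2.1) with a constant $L$ in place of $\kappa$. The symbol $\lesssim$ hides factors depending only on $p$ and $L$. Define the metric

$$d(u,v):=\max\{\|u-v\|,\ |H(u)-H(v)|^{1/2}\}.$$

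A finite set $S\subseteq\mathbb Z^p$ is a *chain* if $\|u-v\|^2\le128|H(u)-H(v)|$ for all $u,v\in S$. On a chain,

$$d(u,v)^2\le128|H(u)-H(v)|. \tag{3.1}$$

For a finite set $A\subseteq\mathbb Z^p$ with $\#A\ge2$ we use the following notation:

- $V(A)$ is the linear span of $A-A$, $k(A)$ is its dimension, and $\pi_A$ is the orthogonal projection onto it;
- $D(A)$ is the determinant of the lattice $V(A)\cap\mathbb Z^p$, which is at least 1 because its square is an integer Gram determinant;
- $\delta(A):=\max_{u,v\in A}d(u,v)^2$ and $G(A):=\max_{u\in A}\|\pi_A\nabla H(u)\|$.

Finally, put

$$W(A):=D(A)G(A),\qquad\Phi(A):=\delta(A)\,W(A)^{-2^{2-k(A)}}.$$

**Lemma 3.1.** *For $t,u,v\in A$ the following statements hold.*

(i) *$H(u)-H(v)\le\frac12\|\pi_A\nabla H(u)\|^2$, and $\delta(A)\le4G(A)^2$.*

(ii) *$|\nabla H(t)^T(u-v)|\le(1+L)\delta(A)$.*

(iii) *If $k(A)=1$, then $(\#A-1)W(A)\le(1+L)\delta(A)$.*

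(iv) *If $A'\subseteq A$ and $\#A'\ge2$, then $\Phi(A')\lesssim\Phi(A)$.*

*Proof.* (i) By (2.1),

$$H(u)-H(v)\le\|\pi_A\nabla H(u)\|\,\|u-v\|-\tfrac12\|u-v\|^2\le\tfrac12\|\pi_A\nabla H(u)\|^2 .$$

Also $\|u-v\|^2\le(\nabla H(u)-\nabla H(v))^T(u-v)\le2G(A)\|u-v\|$. Together these bound $\delta(A)$.

(ii) We have $H(u)-H(v)=\nabla H(\xi)^T(u-v)$ for some $\xi\in[u,v]$, and $\|\nabla H(\xi)-\nabla H(t)\|\le L\sqrt{\delta(A)}$.

(iii) Apply (ii) to the two extreme points of $A$. Their distance is at least $(\#A-1)D(A)$.

(iv) After inserting at most $p$ intermediate sets, we may assume $k(A)\le k(A')+1$. We mark quantities of $A'$ by primes and put $\tau:=\delta(A)/\delta'\ge1$. By (i), $\delta(A)\le4\tau G'^2$. Hence

$$\|\pi'\nabla H(t)\|\le G'+L\sqrt{\delta(A)}\lesssim\sqrt\tau\,G'\quad\forall t\in A. \tag{3.2}$$

If $k(A)=k'$, this gives $W(A)\lesssim\sqrt\tau\,W'$. The claim follows because $2^{2-k'}\le2$.

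Now let $k(A)=k'+1$. Take a unit vector $\nu\in V(A)$ orthogonal to $V'$, and $u,v\in A$ with $\lambda:=|\nu^T(v-u)|>0$. The lattice generated by $V'\cap\mathbb Z^p$ and $v-u$ is a full-rank sublattice of $V(A)\cap\mathbb Z^p$ with determinant $\lambda D'$. So $D(A)\le\lambda D'$.

Let $\gamma=\nabla H(t)$ with $t\in A$. Splitting $v-u$ along $V'$ and $\nu$ gives

$$\lambda|\nu^T\gamma|\le|\gamma^T(v-u)|+\|\pi'\gamma\|\,\|v-u\|.$$

Since $\lambda\le\|v-u\|$, (ii) and (3.2) yield

$$\lambda\|\pi_A\gamma\|\le|\gamma^T(v-u)|+2\|\pi'\gamma\|\sqrt{\delta(A)}\lesssim\tau G'^2 .$$

Thus $W(A)\lesssim\tau D'G'^2\le\tau W'^2$. Raising this to the power $2^{2-k(A)}\le1$ proves (iv). □

**Proposition 3.1.** *Let $s\ge1$, and let $S$ be a nonempty chain on which the values of $H$ differ pairwise by at least $s^2$. Suppose that each $u\in S$ has a companion $u'\in\mathbb Z^p\setminus\{u\}$ with $d(u,u')\le s$. For $B\subseteq S$, let $\hat B$ consist of $B$ and its companions. Then $\#S\lesssim s^2\Phi(\hat S)$.*

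*Proof.* We use induction on $k:=k(\hat S)$. Write $\delta,D,G,W$ for the quantities of $\hat S$.

Let $k=1$. Lemma 3.1(iii), applied to the pairs $\{u,u'\}$, gives $W\lesssim s^2$. Applied to $\hat S$, it gives $\#S\lesssim\delta/W\lesssim s^2\delta/W^2$.

Let $k\ge2$ and $e:=2^{2-k}\le1$. Order $S$ by the values of $H$, and call an interval $B$ of $S$ *full* if $V(\hat B)=V(\hat S)$. Starting from the first point, repeatedly split off the shortest full interval. If a nonempty remainder is left that is not full, cover it by the shortest full interval ending at the last point.

The resulting blocks cover $S$. Their ranges $I_B:=[\min_BH,\max_BH]$ cover each real number at most twice. We write $|I_B|$ for the length of $I_B$.

A singleton is not full, so each block $B$ has at least two points. Hence $|I_B|\ge s^2$, and (3.1) gives $\delta(\hat B)\lesssim|I_B|$. Deleting a suitable end of $B$ leaves a nonempty interval $B_0$ that is not full. By induction and Lemma 3.1(iv),

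$$\#B\le2\#B_0\lesssim s^2\Phi(\hat B_0)\lesssim s^2\Phi(\hat B)\lesssim s^2D^{-e}|I_B|\,G(\hat B)^{-e}.$$

It remains to prove

$$\sum_B|I_B|\,G(\hat B)^{-e}\lesssim\delta G^{-e}. \tag{3.3}$$

If $G\ge2L\sqrt\delta$, then $G(\hat B)\ge G/2$ for every block, and (3.3) follows. Otherwise, Lemma 3.1(i) for $\hat S$ gives $G(\hat B)^2\ge t-\min_SH$ for all $t\in I_B$. The sum is then at most

$$2\int_0^\delta t^{-e/2}\,dt\lesssim\delta^{1-e/2}\lesssim\delta G^{-e}.\qquad\square$$

For $\Lambda\ge1$ define

$$s_*:=\Lambda^{2^{-p-1}},\qquad\rho(s):=\min\{s/s_*,\ s_*/s\}. \tag{3.4}$$

Note that $\sum_{j\ge0}\rho(2^j)\le4$. The next estimate decays on both sides of the scale $s_*$, which will let us avoid logarithmic losses.

**Proposition 3.2.** *Let $S$ be a chain on which $H$ varies by at most $\Lambda$. Let $S_s$ be the set of points of $S$ that have another integer point within $d$-distance $s$.*

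(i) *For $1\le s\le24\sqrt\Lambda$, the set $S_s$ is covered by $\lesssim\Lambda^{1-2^{-p}}\rho(s)^2$ balls of $d$-radius $12s$.*

(ii) *$\#S\lesssim\Lambda^{1-2^{-p}}$.*

*Proof.* (i) Assume $S_s\ne\emptyset$. Take a maximal subset $S'\subseteq S_s$ whose $H$-values differ pairwise by at least $s^2$. By (3.1), the balls of radius $12s$ about $S'$ cover $S_s$. Clearly $\#S'\lesssim\Lambda/s^2$. Since $1\le\delta(\hat S')\lesssim\Lambda$, Proposition 3.1 and Lemma 3.1(i) also give

$$\#S'\lesssim s^2\,\delta(\hat S')^{1-2^{1-k(\hat S')}}\lesssim s^2\Lambda^{1-2^{1-p}}.$$

The smaller of these two bounds is $\Lambda^{1-2^{-p}}\rho(s)^2$.

(ii) Order $S$ by $H$. To each point $u$ with a successor $u^+$, assign the power of two $s$ with $s/2<d(u,u^+)\le s$. Then $1\le s\le24\sqrt\Lambda$. The points assigned to $s$ lie in $S_s$, and their $H$-values differ pairwise by more than $s^2/512$. So each ball in (i) contains a bounded number of them. Now sum over $s$. □

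## 4. Pseudo-Convex MINLP and the Cost of Outer Approximation

We study the following special case of (P):

$$(\mathrm Q)\quad\min\ c^Ty\quad\text{s.t.}\quad g_i(y)\le0\ (i=1,\dots,m),\quad y\in Y=K\cap\mathbb Z^p .$$

Here $N$ is a positive integer, $K\subseteq[-N,N]^p$ is convex, and the $g_i$ are pseudo-convex $C^1$ functions. Nothing depends on $x$, so the calmness assumptions of [12] hold trivially. We denote the optimal value by $v^*$.

### 4.1. Queries and cuts

A method is a deterministic rule that knows $c$ and $Y$ and learns about the constraints through *queries*. A query at $y\in Y$ plays the role of a nonlinear subproblem. It returns the germs of the $g_i$ at $y$, which include their values and all existing derivatives. The method may also be given a starting point $y_0\in Y$ with $g_i(y_0)<0$ for all $i$, together with the germs there.

If $g_i(z)>0$, pseudo-convexity shows that every feasible $y$ satisfies the *strict cut*

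$$\nabla g_i(z)^T(y-z)<0. \tag{4.1}$$

This cut excludes $z$. A scaled cut (1.1) at $z$ removes every point that (4.1) removes, and possibly more.

**Remark 4.1.** Strict cuts also repair [12] for the general problem (P). Let $y_l$ be an infeasible assignment, and let $z_l=(x_l,y_l)$ solve its feasibility subproblem. The multipliers $\lambda_i\ge0$ of [12, (4.3)–(4.4)] equal 0 if $g_i(z_l)<0$ and 1 if $g_i(z_l)>0$. They satisfy $\sum_i\lambda_i\nabla_xg_i(z_l)^T(x-x_l)\ge0$ on $X$.

For a feasible $z=(x,y)$, the number $\nabla g_i(z_l)^T(z-z_l)$ is nonpositive if $g_i(z_l)=0$ and negative if $g_i(z_l)>0$. Hence

$$\sum_i\lambda_i\nabla_yg_i(z_l)^T(y-y_l)<0 .$$

This cut removes $y_l$ and no feasible point, as the argument of [12] requires.

### 4.2. A lower bound for scaled cuts

Let $m=1$. A *scaled OA algorithm* starts with the incumbent $y_0$. It repeatedly queries a minimizer of $c^Ty$ among the points of $Y$ that improve on the incumbent and satisfy all earlier cuts. A feasible query becomes the incumbent. When no point is left, the incumbent is returned.

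At $y_0$ and at each query, the algorithm adds a cut (1.1), with $\alpha>0$ chosen by any rule from the answers so far. At an infeasible point it may use (4.1) instead. It is *correct* if it returns an optimal solution for every pseudo-convex $C^1$ constraint with $g(y_0)<0$.

**Theorem 4.1.** *Let $p\ge5$ and $N\ge121$. There are a polytope $K\subseteq[0,N]^p$ containing $0$ and an objective $c^Ty$, injective on $Y$, with the following property. For the constraint $g_\circ$ and $y_0=0$, every correct scaled OA algorithm makes at least*

$$\big\lfloor\sqrt N/11\big\rfloor^{\lfloor p/5\rfloor}$$

*queries.*

*Proof.* We build a tree of integer points that the algorithm must traverse depth first. The cut at a node will spare all later nodes. It will also remove integer points lying between its descendants, so that these are never queried.

*Step 1: a five-dimensional block.* Put $q:=\lfloor\sqrt N/11\rfloor$, $T:=10q$ and $E:=(11q)^2+(11q)^4$. A *letter* is an integer $t$ with $T\le t<T+q$. Define

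$$a(t):=(t,0,1,t,0),\qquad b(t):=(t,1,t^2,0,r(t)),\qquad r(t):=\big\lfloor\sqrt{E-t^2-t^4}\big\rfloor .$$

Then $0\le r(t)\le T^2$, and all coordinates lie in $[0,N]$. Let $\mathcal B$ consist of $0$ and all vectors $a(t)$ and $b(t)$. Direct calculation gives

$$\begin{aligned}a(t)^T(a(t')-a(t))&=2t(t'-t),\\ a(t)^T(b(t')-a(t))&=(t'-t)(t'+2t)-1.\end{aligned} \tag{4.2}$$

Since $|t'-t|<T/10$ and $t,t'<1.1\,T$, it follows that

$$a(t)^T(\xi-a(t))<T^2\quad\forall\xi\in\mathcal B. \tag{4.3}$$

We also have

$$b(t)^T(\xi-b(t))\le-T^2\quad\forall\xi\in\mathcal B\setminus\{b(t)\}. \tag{4.4}$$

For $\xi=0$ or $\xi=a(t')$, this follows from $b(t)^T\xi\le3T^2$ and $\|b(t)\|^2\ge T^4$. For $\xi=b(t')$, both squared norms lie in $[E+1-2T^2,E+1]$, and $\|\xi-b(t)\|\ge|t'^2-t^2|\ge2T$. Therefore

$$2b(t)^T(\xi-b(t))=\|\xi\|^2-\|b(t)\|^2-\|\xi-b(t)\|^2\le-2T^2 .$$

*Step 2: the instance.* Let $J:=\lfloor p/5\rfloor$. Divide the first $5J$ coordinates into $J$ blocks and set any others to zero. To each word $\omega=(t_1,\dots,t_j)$ with $1\le j\le J$ associate the *node*

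$$y_\omega:=\big(b(t_1),\dots,b(t_{j-1}),a(t_j),0,\dots,0\big).$$

There are at least $q^J$ nodes. Let $K$ be the convex hull of the nodes and $0$.

Write $y_{i,k}$ for coordinate $k$ of block $i$. Order the integer points of the box lexicographically by

$$-y_{1,1},\ y_{1,2},\ -y_{2,1},\ y_{2,2},\ \dots,\ -y_{J,1},\ y_{J,2},$$

followed by the remaining coordinates. This order $\prec$ is induced by an objective $c^Ty$ whose coefficients are signed powers of $2N+1$. A word precedes its extensions, and $0$ comes after all nodes. The only feasible point of $Y$ is $0$.

*Step 3: if $u\prec v$ are nodes, then $u^T(v-u)<0$.* Let $u$ have the word $(t_1,\dots,t_j)$, and let $i$ be the first block in which $u$ and $v$ differ. Then $i\le j$. Only the blocks $i,\dots,j$ contribute to $u^T(v-u)$.

If $i<j$, block $i$ contributes at most $-T^2$ and the blocks strictly between $i$ and $j$ contribute at most $0$, by (4.4). Block $j$ contributes less than $T^2$, by (4.3). The total is negative.

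If $i=j$, block $j$ of $v$ is $a(t')$ with $t'<t_j$, or $b(t')$ with $t'\le t_j$. Its contribution is negative by (4.2).

*Step 4: if $y\in Y\setminus\{0\}$ is not a node, then $u^T(y-u)\ge0$ for some node $u\prec y$.* Write $y$ as a convex combination of generators of $K$ with positive weights. The second coordinates of the blocks are $0$ or $1$ on every generator. Since $y$ is integral, all generators used agree in these coordinates.

These coordinates determine the length of a word, except that they do not distinguish $0$ from words of length one. In that case the coordinate $y_{1,3}\in\{0,1\}$ does so. Hence only words of one length $j$ are used.

The first coordinates of blocks $1,\dots,j$ of $y$ are letters $t_1,\dots,t_j$. If the words used agreed in their first $j-1$ letters, then $y$ would be a node, because $a(\cdot)$ is affine. So they first differ at some position $i<j$.

The earlier blocks of $y$ are $b(t_1),\dots,b(t_{i-1})$. Block $i$ has the form $(t_i,1,w,0,\ast)$. Strict convexity of $t^2$ gives $w>t_i^2$, and so $w\ge t_i^2+1$. The node $u:=y_{(t_1,\dots,t_i)}$ precedes $y$ and satisfies

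$$u^T(y-u)=w-t_i^2-1\ge0 .$$

*Step 5: every node is queried.* Suppose that the queries so far are exactly the first $k\ge0$ nodes $u_1,\dots,u_k$, and let $v$ be the next node. By Step 4, each $y\in Y$ with $y\prec v$ satisfies

$$\nabla g_\circ(u_l)^T(y-u_l)\ge0\quad\text{for some }l\le k. \tag{4.5}$$

All such points have been cut off. So $v$ is the next query, unless it too has been cut off.

Assume that it has. By Step 3 and Lemma 2.1, there is a pseudo-convex $\tilde g$ with $\tilde g(v)\le0$ and the same germs as $g_\circ$ at $0,u_1,\dots,u_k$. By (4.5), all points before $v$ violate $\tilde g$, so $v$ is the unique optimum for $\tilde g$. On $\tilde g$ the algorithm makes the same first $k$ queries and cuts, and thus discards $v$. This contradicts correctness. Induction on $k$ finishes the argument. □

### 4.3. A lower bound for all valid methods

We now drop every restriction on the form of the cuts.

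**Definition 4.1.** A method is *valid* if, on every feasible instance of (Q), it stops, its last query is an optimal solution, and all its queries satisfy $c^Ty\le v^*$.

Suppose a correct algorithm queries only optimal solutions of relaxations of (Q), possibly subject to improving on the incumbent. It becomes valid once it repeats its final incumbent as a last query. It may use arbitrary cuts, and it may drop or revise them.

Let $m=1$ and let $c^Ty$ be injective on $Y$. Call $z\in Y$ a *record* if $g(y)>g(z)$ for all $y\in Y$ with $c^Ty<c^Tz$.

**Proposition 4.1.** *A valid method queries every record $z$ with $g(z)>0$.*

*Proof.* Let $\beta:=g(z)$. Choose $\beta'>\beta$ below every larger value of $g$ on $Y$. Take $\varphi$ as in (2.3), with $g(y_0)<-\varepsilon$ if a starting point is given.

For the constraint $\varphi\circ g$, the unique optimum is $z$. On that instance the method queries $z$, and all queries before the first such query have $c^Ty<c^Tz$. At those points $g>\beta'$, so $g$ and $\varphi\circ g$ have the same germs. The run on $g$ is therefore identical up to and including the query at $z$. □

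**Theorem 4.2.** *Let $Y=[-N,N]^p\cap\mathbb Z^p$ and $c_i=-(2N+1)^{p-i}$. For fixed $p$, every valid method makes $\Omega(N^{2-2^{1-p}})$ queries on the constraint $g_\circ$.*

*Proof.* Consider the nonnegative integer vectors $z$ with $z_1\le N$ and $2z_{i+1}^2\le z_i$ for all $i<p$. They lie in $Y$. Downward induction gives $\sum_{k>i}z_k^2\le2z_i$, because $z_{i+1}^2+2z_{i+1}\le3z_{i+1}^2\le2z_i$.

If $c^Ty<c^Tz$, then $y_i\ge z_i+1$ at the first coordinate where $y$ and $z$ differ. Hence

$$\|y\|^2-\|z\|^2\ge2z_i+1-\sum_{k>i}z_k^2>0 .$$

So each such $z$ is a record, and it is infeasible unless $z=0$.

Let $R_p(N)$ count these vectors, for real $N\ge0$. Then $R_1(N)\ge N$ and

$$R_p(N)=\sum_{t=0}^{\lfloor N\rfloor}R_{p-1}\big(\sqrt{t/2}\big).$$

Thus $R_p(N)=\Omega(N^{\gamma_p})$, where $\gamma_1=1$ and $\gamma_p=1+\gamma_{p-1}/2$. This gives $\gamma_p=2-2^{1-p}$. Now apply Proposition 4.1. □

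**Remark 4.2.** The proof needs validity only on 1-curved constraints. Repeating the constraint gives the same bound for every $m$. If a randomized method behaves validly with probability at least $1/2$ on each instance, the same proof shows that it queries each infeasible record with probability at least $1/2$. So the bound also holds for its expected number of queries.

### 4.4. An optimal algorithm

Order $Y$ by $c^Ty$, breaking ties lexicographically, and denote this order by $\prec$. Given $\kappa$, put

$$L:=m\kappa,\qquad M:=\lceil500L\rceil,\qquad\theta:=1/M,\qquad\Lambda:=16LpN^2,\qquad n_j:=\lceil1/\rho(2^j)\rceil,$$

with $\rho$ from (3.4). For each $j\ge0$, partition $\mathbb R^p$ into a grid of half-open cubes of diameter $\theta2^j$, called *$j$-cubes*.

The algorithm maintains a set $R$ of remaining assignments. After every query, it intersects $R$ with the strict cuts (4.1) of all constraints violated at the queried point. The *type* of an infeasible point consists of its residue modulo $M\mathbb Z^p$ and its set of violated constraints.

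**Algorithm 1** (Outer approximation with backward probes)

1. Set $R:=Y$.
2. If $R=\emptyset$, report infeasibility and stop. Otherwise query the first point $z$ of $R$, called a *master point*. If $z$ is feasible, return it.
3. For each $j\ge0$ with $2^j\le2\sqrt pN$, count the master points so far, including $z$, that have the type of $z$ and lie in the $j$-cube of $z$. If this count is divisible by $n_j$, perform the following *$j$-test*:
   - Consider each $j$-cube within distance $3\cdot2^j$ of $z$ that contains an earlier master point of this type. Take the latest such point $b$ in that cube, and query the *probe* $w:=z+\theta(b-z)$.
4. Go to line 2.

**Theorem 4.3.** *Algorithm 1 is valid. If all $g_i$ are $\kappa$-curved, it makes at most $C\,N^{2-2^{1-p}}$ queries, where $C$ depends only on $p$, $m$ and $\kappa$.*

*Proof.* Strict cuts remove no feasible point, and each infeasible master point removes itself. So the master points increase in $\prec$, satisfy $c^Tz\le v^*$, and end at an optimum if one exists.

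A probe $w$ is integral because $b\equiv z$ modulo $M$, and it lies in $K$. Also $w\prec z$. Hence $c^Tw\le v^*$. Moreover, $w$ has already been removed from $R$, so it is infeasible. This proves validity.

From now on, $\lesssim$ hides factors depending on $p$, $m$ and $\kappa$. If there are $P$ master points, there are at most $P/n_j$ $j$-tests, each with a bounded number of probes. Since $\sum_j1/n_j\le4$, it suffices to bound $P$. The number of types is bounded, so we fix one type, with violated set $I$, and consider only its master points.

Write $g_i=\varphi_i\circ h_i$ and $H:=\sum_{i\in I}h_i$. Then $H$ satisfies (2.1) with constant $L$, and it varies by at most $2LpN^2\le\Lambda$ on the box. If $u$ was queried before the master point $z$ and $g_i(u)>0$, then $z$ satisfies the strict cut at $u$. By (2.1),

$$h_i(z)\le h_i(u)+\tfrac\kappa2\|z-u\|^2. \tag{4.6}$$

*Step 1: extracting a chain.* Scan the master points in order. Accept $z$ if $H(u)-H(z)\ge\|u-z\|^2/128$ for every point $u$ accepted earlier. The accepted points form a chain $S$, so $\#S\lesssim\Lambda^{1-2^{-p}}$ by Proposition 3.2(ii).

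For each rejected point $z$, choose a *witness* $u\in S$ with $u\prec z$ and

$$H(u)-H(z)<\|u-z\|^2/128. \tag{4.7}$$

Say that $z$ has *scale* $j$ if $2^j\le\|u-z\|<2^{j+1}$. Then $1\le2^j\le2\sqrt pN$.

Fix $j$ and put $s:=2^j$. By (4.6) and (4.7), $d(u,z)\le s':=2\sqrt L\,s\le\sqrt\Lambda$. Thus $u\in S_{s'}$. By Proposition 3.2(i), the rejected points of scale $j$ lie in $\lesssim\Lambda^{1-2^{-p}}\rho(s)^2$ balls of $d$-radius $13s'$.

Partition $\mathbb R$ into intervals of length $\theta^2s^2$. A *cell* is the part of a $j$-cube on which $H$ lies in one of these intervals. Each of the balls meets a bounded number of cells.

*Step 2: a cell contains at most $n_j$ rejected points of scale $j$.* Suppose that it contains $n_j+1$ of them, with first point $z^0$ and last point $z'$. From $z^0$ until just before $z'$, the count in line 3 takes at least $n_j$ consecutive values. Hence a $j$-test is performed at a master point $z$ in the same cube, with $z^0\preceq z\prec z'$.

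Let $u$ be the witness of $z^0$. Its cube lies within distance $3s$ of $z$. So the test uses a master point $b$ in that cube with $u\preceq b\prec z$, and queries $w=z+\theta(b-z)$. We have

$$s/2\le\|b-z\|\le3s,\qquad\|z'-w\|\le4\theta s .$$

Put $\epsilon:=\kappa\theta^2s^2$. For each $i\in I$, (4.6) shows that the three differences

$$h_i(b)-h_i(u),\qquad h_i(z)-h_i(z^0),\qquad h_i(z')-h_i(z)$$

are at most $\epsilon/2$. Also $H(z')\ge H(z^0)-\epsilon$, since $z^0$ and $z'$ share a cell.

It follows that $H(z')-H(z)\ge-\epsilon-m\epsilon/2$. Subtracting the terms of index other than $i$ gives

$$h_i(z')\ge h_i(z)-2m\epsilon\quad\forall i\in I. \tag{4.8}$$

It also follows that $H(z)\ge H(z^0)-\epsilon-m\epsilon/2$ and $H(b)\le H(u)+m\epsilon/2$. With (4.7) for $u$ and $z^0$, this yields

$$H(b)-H(z)<s^2/32+2m\epsilon\le(1/32+L\theta)s^2. \tag{4.9}$$

We now bound $\Delta_i:=h_i(b)-h_i(z)$ from below for $i\in I$.

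If $g_i(w)>0$, then (4.8), (4.6) and (2.2) give

$$h_i(z)-2m\epsilon\le h_i(z')\le h_i(w)+8\epsilon\le h_i(z)+\theta\Delta_i-\theta s^2/16+8\epsilon .$$

Hence $\Delta_i\ge(1/16-10L\theta)s^2>0$.

If $g_i(w)\le0$, then $h_i(w)<h_i(b)$, because $b$ violates constraint $i$. The upper bound in (2.2) then gives $\Delta_i\ge-\frac{\kappa\theta}2\|b-z\|^2\ge-\frac92\kappa\theta s^2$.

The first case occurs for at least one $i\in I$. Indeed, $w$ is infeasible, while each constraint outside $I$ holds at $b$ and $z$ and therefore at $w$. Summing over $I$,

$$H(b)-H(z)\ge(1/16-14.5\,L\theta)s^2 .$$

This contradicts (4.9), since $15.5\,L\theta\le15.5/500<1/32$.

*Step 3: summation.* By Steps 1 and 2, the number of rejected points is

$$\lesssim\sum_jn_j\,\rho(2^j)^2\,\Lambda^{1-2^{-p}}\lesssim\Lambda^{1-2^{-p}}.$$

Adding the accepted points and summing over the types gives $P\lesssim\Lambda^{1-2^{-p}}\lesssim N^{2-2^{1-p}}$. □

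**Remark 4.3.** (i) A probe $w$ minimizes $c^Ty$ over the relaxation $\operatorname{conv}(R\cup\{w\})\cap\mathbb Z^p$. So every query of Algorithm 1 solves a relaxation of (Q). Theorem 4.3 counts queries, and not the work of solving master problems.

(ii) For $m=1$ and the objective $c^Ty$, continuous variables can be included. Let $g=\varphi\circ h$ with $h$ satisfying (2.1) on $\mathbb R^{n+p}$, and let $x_y$ minimize $g(\cdot,y)$ on $X$. Then $\bar h(y):=h(x_y,y)$ satisfies (2.1) with gradient $\nabla_yh(x_y,y)$. The lower estimate uses the optimality of $x_y$, and the upper one keeps $x_y$ fixed. Algorithm 1 needs only signs and gradient directions, and one subproblem supplies both. So Theorem 4.3 applies whenever $\bar h$ has its minimizer in the box.

## 5. Examples

The first example shows that Theorems 4.2 and 4.4 of [12] fail as stated.

**Example 5.1.** Consider

$$\min\ -y\quad\text{s.t.}\quad g(y)=(y-2)^3+(y-2)+\tfrac32\le0,\quad y\in\{0,1,2\}.$$

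Since $g'>0$, the constraint is pseudo-convex. Its values on $Y$ are $-\frac{17}2$, $-\frac12$ and $\frac32$, so the optimum is $y=1$.

Start the algorithm of [12] at $y_0=0$. Its parameter is $\alpha_0=17/52$, which gives the cut $y\le2$. The master proposes $y=2$. This point is infeasible, and its unscaled cut is $y\le\frac12$. The algorithm stops and returns $y=0$. The full master problem of [12, Theorem 4.2] contains the same cut, so its value is $0$ instead of $-1$.

**Example 5.2.** Take $Y$ and $c$ from Theorem 4.2 and the affine constraint

$$g(y)=\max_{u\in Y}c^Tu-\tfrac12-c^Ty .$$

Every point of $Y$ is a record, and only the optimum is feasible. By Proposition 4.1, every valid method queries all $(2N+1)^p$ points. So without a curvature assumption, no valid method improves on complete enumeration in the worst case.

**Example 5.3.** Apply classical OA, with $\alpha=1$, to $g_\circ$, for any $c$ and $Y$. At an integer point $z\ne0$ we have $g_\circ(z)\ge\frac34\|z\|^2$. The cut at $z$ therefore forces $\|y-z\|\ge\frac38\|z\|$ for every later query $y$.

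By a volume comparison, each shell $2^j\le\|z\|<2^{j+1}$ contains a number of queries bounded in terms of $p$. Classical OA thus solves the instances of Theorems 4.1 and 4.2 in $O(\log N)$ iterations.

The last example shows that a polynomial lower bound needs neither a lexicographic objective nor integral queries.

**Example 5.4.** Let $p\ge2$, $Y=[-N,N]^p\cap\mathbb Z^p$ and $g=g_\circ$, and draw $c$ uniformly from the unit sphere. For large $N$, with probability at least $0.99$, every valid method makes $\Omega(N^{2p/(p+1)})$ queries. This holds even if it may query any real point with $c^Ty\le v^*$.

*Proof.* Put $\eta:=AN^{-(p-1)/(p+1)}$, with a constant $A$ fixed below, and let $N\ge2\eta$. Write $y_\perp:=y-(c^Ty)c$. For $N/2\le t\le N$, the ball of radius $t$ contains the cylinder

$$Z_t:=\{y:\ -t+\eta/2\le c^Ty\le-t+\eta,\ \ \|y_\perp\|\le\sqrt{N\eta}/2\}.$$

By the flatness theorem (see [8]), a convex body without integer points has width at most a constant $\omega_p$ along some $v\in\mathbb Z^p\setminus\{0\}$. The width of $Z_t$ along $v$ is $\eta|c^Tv|/2+\sqrt{N\eta}\,\|v_\perp\|$, independently of $t$. Such a vector would satisfy $\|v\|\le3\omega_p/\eta$ and $\|v_\perp\|\le\omega_p/\sqrt{N\eta}$. The probability that one exists is at most

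$$C_p\,(N\eta)^{-(p-1)/2}\sum_{0<\|v\|\le3\omega_p/\eta}\|v\|^{1-p}=O\big(A^{-(p+1)/2}\big).$$

Choose $A$ to make this at most $0.01$. Outside this event, every $Z_t$ contains an integer point.

Fix $t$ and apply (2.3) with $\varepsilon=\frac18$, $\beta=t^2-\frac14$ and $\beta'=(t+\eta)^2-\frac14$. For the constraint $\varphi\circ g_\circ$ we have $v^*\le-t+\eta$, so every query has norm at least $t-\eta$. The last query is feasible and has norm below $t+\eta$.

Before the first query of norm at most $t+\eta$, all answers agree with those for $g_\circ$. Hence the run on $g_\circ$ contains a query with norm in $[t-\eta,t+\eta]$. Taking values of $t$ spaced $3\eta$ apart gives at least $N/(6\eta)$ queries. □

For $p=2$, this exponent $4/3$ is also known from convex-hull peeling of the grid [6].

## 6. Conclusions

Outer approximation can be made correct for pseudo-convex constraints, but no choice of scaling parameters for permanent cuts makes it efficient. Even for a ball constraint, the worst-case exponent of $N$ grows linearly with $p$. For pure integer problems with a linear objective and a fixed number of $\kappa$-curved constraints, backward probes reduce the count to $O(N^{2-2^{1-p}})$, and no valid method does better.

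Three questions remain open here. We have determined the exponent for scaled cuts only up to a constant factor, since it lies between $\lfloor p/5\rfloor/2$ and $p$. Our upper bound does not cover several constraints coupled through continuous variables. We also do not know whether $2p/(p+1)$ is the optimal exponent when fractional queries are allowed.
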